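\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\cZ{\mathcal{Z}}

\begin{document}

\begin{center}
{\Large\bf Two-level inspection games: a sharp condition\\[.2em]
for convergence to the mean field solution}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

Kolokoltsov and Yang showed that a solution of their mean field inspection game gives an $\epsilon$-equilibrium of the game with $N$ inspectees. We determine when it also describes the exact equilibrium. We take two crime levels, no terminal payoff, and any continuous detection function for which crime stops paying at an interior fraction of violators. The mean field solution and the symmetric Markov perfect equilibrium are then both unique. The equilibria converge to the mean field solution for all horizons and initial states if and only if the gain from crime decreases to zero without a jump. Otherwise, for long horizons and initial crime below the threshold, they converge to a race for a limited number of profitable places. For linear detection, a start below the threshold and a non-integer threshold count, the inspector never inspects in any Nash equilibrium, provided her investment is unobserved. For strictly concave detection functions that tend to the linear one, the critical curvature is of order $1/N$.

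\section{Introduction}

In the simplest inspection game an inspectee complies or violates, and an inspector chooses the probability of an inspection. The equilibrium is mixed: the inspector inspects just often enough to remove the gain from crime.

Kolokoltsov and Yang (2015) introduced a dynamic version with one inspector and $N$ inspectees, who move between crime levels at a quadratic cost. An investment $\alpha$ detects a crime with probability $P(\alpha)$, where $P'>0$ and $P''<0$. Their Theorem 4.3 turns a solution of the mean field game into an $\epsilon$-equilibrium. One would like to improve this in two ways. The first is to show that the exact equilibrium is close to the mean field solution. The second is to drop the condition $P''<0$, which excludes the classical case $P(\alpha)=\alpha$.

The first question is the convergence problem of mean field games. For finite state spaces it was solved for short horizons by Gomes, Mohr and Souza (2013). Following Cardaliaguet, Delarue, Lasry and Lions (2019), it was solved for all horizons by Bayraktar and Cohen (2018) and Cecchin and Pelino (2019), who assume smooth monotone couplings and rates bounded away from zero. For nondegenerate diffusions, Lacker (2020) needs only continuous couplings, and Cardaliaguet (2017) allows monotone couplings that slowly become singular as $N$ grows.

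The negative results known to us involve several equilibria. Doncel, Gast and Gaujal (2019) use punishments to build additional $N$-player equilibria with the wrong limit. They also note that a threshold cost can destroy existence in the mean field game. Nutz, San Martin and Tan (2020) and Cecchin, Dai Pra, Fischer and Pelino (2019) study games with several mean field solutions, some of which are not limits. Graber (2025) gives an example with a discontinuous cost and several equilibria.

Here we find how far the two improvements can be carried together, in the game with two crime levels and no terminal payoff. The game is monotone in the sense of Lasry and Lions (2007) for every continuous $P$, and uniqueness holds both for finite $N$ and in the mean field game. Convergence can nevertheless fail. We give a necessary and sufficient condition and identify the limit in both cases.

The reason for the failure is an integer effect. Let $k$ be the largest number of violators at which crime still pays. Nobody wants to be violator number $k+1$, so the first $k$ violators keep their gain until the end of the game. If the inspector's response jumps, this gain stays positive as $N\to\infty$, and the whole population races for it. A single pivotal place thus changes the macroscopic evolution.

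Integer rents are familiar from static entry games, see Selten and G\"uth (1982). Above the threshold our game is a war of attrition, as in Bulow and Klemperer (1999). The limit below the threshold is a relative of the Poisson competition of Nutz and Zhang (2019). There the rank-based prize is part of the model and the $N$-player games converge to the mean field game. Here the prize arises in equilibrium and is absent from the mean field game.

Section 2 sets out the game with $N$ inspectees. Section 3 describes the two possible limits. Section 4 contains the main results: the criterion for a fixed detection function (Theorem \ref{main}), the critical curvature within the class considered by Kolokoltsov and Yang (Theorem \ref{curv}), and a result on all Nash equilibria for linear detection (Theorem \ref{all}). Section 5 proves the approximation theorem behind the first two. The remaining proofs are in the appendices.

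\section{A two-level inspection game with $N$ inspectees}

We use the model of Kolokoltsov and Yang (2015) with crime levels $l_1=0$, $l_2=1$ and terminal payoff $J_T=0$. Inspectees at these levels are called compliers and violators. Fix positive constants $T,Q,F,L,\sigma$ and a continuous detection function $P:[0,F]\to[0,1]$. Let $X^N(t)$ be the fraction of violators, with $X^N(0)$ deterministic.

The inspector observes $x=X^N(t)$, invests $\alpha\in[0,F]$ and receives the running payoff
\[
-\alpha+L\big((1+\sigma)P(\alpha)-1\big)x .
\]
Let $\alpha^*(x)$ be its smallest maximiser. A complier gains nothing, and a violator gains $1-(1+\sigma)P(\alpha)$ per unit time. At the best response this equals
\[
g(x)=1-(1+\sigma)P(\alpha^*(x))\in[-\sigma,1].
\]
If $\alpha,\alpha'$ are maximisers at $x<x'$, adding the two optimality inequalities gives $P(\alpha)\le P(\alpha')$. Also, limits of maximisers are maximisers, and the smallest maximiser has the smallest value of $P$. So $g$ is nonincreasing and left-continuous. The gains produced by possibly randomised best responses to $x\in(0,1)$ fill the interval $[g(x+),g(x)]$.

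Throughout we assume that crime stops paying at an interior threshold:
\begin{equation}\label{thr}
x^*:=\sup\{x:g(x)>0\}\in(0,1).
\end{equation}
Our criterion concerns the number
\[
r:=g(x^*)=\inf\{g(x):g(x)>0\}\ge0 .
\]
If $P$ is strictly concave, then $g$ is continuous and $r=0$. By \emph{linear detection} we mean $F=1$, $P(\alpha)=\alpha$ and $L(1+\sigma)>1$. In that case
\[
x^*=\frac1{L(1+\sigma)},\qquad g=1\text{ on }[0,x^*],\qquad g=-\sigma\text{ on }(x^*,1],\qquad r=1 .
\]

Each inspectee switches level at a rate $a\in[0,Q]$ of her choice and pays $a^2$ per unit time. Put
\[
q(z)=\min\{Q,z_+/2\},\qquad \eta(z)=z-q(z),\qquad h(z)=\max_{0\le a\le Q}(az-a^2)=q(z)\eta(z).
\]
Then $h'=q$, the function $\eta$ is increasing, and $q(z)/z$ is nonincreasing for $z>0$. We write $h^{-1}$ for the inverse of $h$ on $[0,\infty)$.

By \emph{the equilibrium} we mean the symmetric Markov perfect equilibrium in which the inspector uses $\alpha^*$. Let $u_n(s)$ and $w_n(s)$ be the values of a complier and of a violator when there are $n$ violators in total and the remaining time is $s$. Put $g_n=g(n/N)$ and $z_n=w_{n+1}-u_n$. By dynamic programming, as in Gomes, Mohr and Souza (2013), compliers switch at rate $q(z_n)$, violators switch at rate $q(-z_{n-1})$, and
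\begin{equation}\label{nash}
\begin{aligned}
u_n'&=h(z_n)+(N-n-1)q(z_n)(u_{n+1}-u_n)+n\,q(-z_{n-1})(u_{n-1}-u_n),\\
w_n'&=g_n+h(-z_{n-1})+(N-n)q(z_n)(w_{n+1}-w_n)+(n-1)q(-z_{n-1})(w_{n-1}-w_n).
\end{aligned}
\end{equation}
Here $0\le n<N$ in the first line, $0<n\le N$ in the second, and all values vanish at $s=0$. The system is locally Lipschitz, and the maximum principle keeps all values in $[-\sigma s,s]$. So the equilibrium exists and is unique.

\section{The mean field inspection game and the race}

A \emph{mean field solution} from $x\in(0,1)$ with horizon $s$ consists of Lipschitz curves $X,Z$ and a measurable function $\gamma$ such that, almost everywhere on $[0,s]$,
\begin{equation}\label{mfg}
\begin{gathered}
\dot X=(1-X)q(Z)-Xq(-Z),\qquad \dot Z=h(Z)-h(-Z)-\gamma,\\
g(X+)\le\gamma\le g(X),\qquad X(0)=x,\qquad Z(s)=0 .
\end{gathered}
\end{equation}
The payoffs of a complier and a violator are $U=\int_0^sh(Z)\,dt$ and $W=U+Z(0)$. For continuous $g$ this is the forward-backward system of Kolokoltsov and Yang, written for the difference $Z$ of the two values. In general the inspector may use any best response, as she must in the classical mixed equilibrium.

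\begin{lemma}\label{Lmfg}
The system \eqref{mfg} has exactly one solution.
\end{lemma}

Next we describe the other limit. Its \emph{data} are a capacity $b\in(0,1)$ and a nonincreasing function $f:[0,b]\to(0,B]$, where $B=2+\sigma$. We call $\rho=f(b)$ the rent. A \emph{race} from $x\in[0,b]$ with horizon $s$ consists of a time $\tau\in[0,s]$ and Lipschitz curves $X\le b$ and $Z$ on $[0,\tau]$ such that
\begin{equation}\label{race}
\begin{gathered}
\dot X=(1-X)q(Z),\qquad \dot Z=h(Z)-f(X),\\
X(0)=x,\qquad Z(\tau)=\rho(s-\tau),\qquad X(\tau)=b\ \text{ if }\tau<s .
\end{gathered}
\end{equation}
For $t>\tau$ we set $X(t)=b$ and $Z(t)=\rho(s-t)$. Thus crime remains profitable after $\tau$, but nobody else takes it up. The payoffs are
\[
U(s,x)=\int_0^\tau h(Z)\,dt,\qquad W(s,x)=\int_0^sf(X)\,dt,\qquad \cZ(s,x):=W(s,x)-U(s,x)=Z(0).
\]

\begin{lemma}\label{Lrace}
There is exactly one race from $x$ with horizon $s$. It satisfies $0\le Z(t)\le B(s-t)$, so that $U\le B^2s^3/12$. The functions $U,W,\cZ$ are nondecreasing in $s$ and Lipschitz in $s$ with constant $f(x)$. For $x<x'\le b$,
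\begin{equation}\label{space}
W(s,x')\le W(s,x),\qquad \cZ(s,x')-\cZ(s,x)\le\frac{Bs}{1-b}(x'-x).
\end{equation}
\end{lemma}

For $0<\rho\le r$, \emph{the race with rent $\rho$} has the data $b=x^*$, $f=g$ on $[0,x^*)$ and $f(x^*)=\rho$.

\begin{lemma}\label{Lstab}
Let $(X_j,Z_j)$ be races with data $(b_j,f_j)$, initial points $x_j\to x>0$ and horizons $s_j\to s$.

(i) Suppose that $b_j\to x^*$, $f_j(b_j)\to\rho$, and $f_j\to g$ at the continuity points in $(0,x^*)$. Then the curves and payoffs converge to those of the race with rent $\rho$ if $\rho>0$, and to those of the mean field solution if $\rho=0$.

(ii) Suppose that $b_j\to1-x^*$, $f_j(b_j)\to0$, and $f_j\to-g(1-\cdot)$ at the continuity points in $(0,1-x^*)$. Then $(1-X_j,-Z_j)$ converges to the mean field solution from $1-x$.
\end{lemma}

\begin{lemma}\label{Lcomp}
Let $0<\rho\le r$ and $0<x<x^*$. Then
\[
T_0(x):=\int_x^{x^*}\frac{dy}{(1-y)\,q\Big(h^{-1}\big(\frac1{1-y}\int_y^{x^*}g\big)\Big)}<\infty .
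\]
For horizons $T\le T_0(x)$, the race with rent $\rho$ is the mean field solution. For $T>T_0(x)$, the mean field solution reaches $x^*$ at time $T_0(x)$ and stays there with $\gamma=0$, so its payoffs do not depend on $T$. The race reaches $x^*$ strictly earlier, and its payoff $W$ is strictly larger and at least $\rho T$.
\end{lemma}

These four lemmas are proved in Appendix \ref{appA}.

\section{Main results}

We say that the equilibria \emph{converge} to a race or to a mean field solution with horizon $T$ if $\sup_{t\le T}|X^N(t)-X(t)|\to0$ in probability and the payoffs of an initial complier and an initial violator tend to $U$ and $W$.

\begin{theorem}\label{main}
Let $P$ be continuous and satisfy \eqref{thr}, and let $X^N(0)\to x_0\in(0,1)\setminus\{x^*\}$.

(i) If $r>0$, $x_0<x^*$ and $T>T_0(x_0)$, the equilibria converge to the race with rent $r$. Both its crime evolution and its violator's payoff differ from those of the unique mean field solution.

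(ii) In all other cases the equilibria converge to the mean field solution.
\end{theorem}

\begin{proof}
We check the two conditions of Theorem \ref{approx} below. Condition (a) holds with $\rho=r$, since $g$ is left-continuous. If $r>0$, every positive $g_n$ is at least $r$, which gives (b). If $r=0$, choose $x'<x^*$ with $g(x')<\delta$. For large $N$, the inequality $g_n\ge\delta$ then implies $g_{n+1}\ge g((x'+x^*)/2)>0$, which again gives (b). Theorem \ref{approx} and Lemma \ref{Lcomp} now yield both statements.
\end{proof}

If $r=0$, Theorem \ref{approx} also covers $x_0=x^*$. Hence the mean field solution is the limit for all $T$ and all $x_0\in(0,1)$ if and only if $r=0$.

In particular, convergence holds for each fixed $P$ with $P''<0$. The next theorem shows that it is not uniform over this class, and finds the amount of curvature that is needed.

\begin{theorem}\label{curv}
Let $F=1$, $x^*=1/(L(1+\sigma))<1$ and $X^N(0)\to x_0\in(0,x^*)$. Let the game with $N$ inspectees have a detection function $P_N$ with $P_N'>0$ and $P_N''\le-\kappa_N<0$, where $P_N(\alpha)\to\alpha$ uniformly. The limits below are those for linear detection.

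(i) If $N\kappa_N\to\infty$, the equilibria converge to the mean field solution.

(ii) Let $P_N(\alpha)=\alpha-\mu\alpha^2/(2N)$ for $N>\mu$, where $\mu>0$ is arbitrary, and put $a=\mu x^*/(1+\sigma)$. Along any subsequence on which the fractional part of $Nx^*+a$ tends to some $\varphi\in(0,1)$, the equilibria converge to the race with rent $\min\{1,\varphi/a\}$. Such a subsequence always exists. So for $T>T_0(x_0)$ the equilibria do not converge to the mean field solution, and for irrational $x^*$ they have a continuum of limit points.
\end{theorem}

\begin{proof}
Let $g^N$ be the gain function of $P_N$, let $g_n=g^N(n/N)$, and let $k$ be the last index with $g_k>0$. Limits of maximisers are maximisers, so $g^N(x)\to g(x)$ for $x\ne x^*$, and $k/N\to x^*$.

(i) Let $\alpha<\alpha'$ be the best responses to $0<x<x'$. The first order conditions give $P_N'(\alpha)\le x^*/x$ and $P_N'(\alpha')\ge x^*/x'$. Therefore
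\[
\kappa_N(\alpha'-\alpha)\le \frac{x^*}{x}-\frac{x^*}{x'},\qquad
P_N(\alpha')-P_N(\alpha)\le\frac{(x^*)^2}{\kappa_Nx^3}(x'-x).
\]
So $g_n-g_{n+1}=O(1/(N\kappa_N))$ for $n\ge Nx^*/2$, while $g_{n+1}\to1$ uniformly for smaller $n$. Thus $\max_n(g_n-g_{n+1})\to0$, and Theorem \ref{approx} applies with $\rho=0$.

(ii) The best response to $n/N$ is the projection of $N(n-Nx^*)/(\mu n)$ onto $[0,1]$. For $n=\lfloor Nx^*+a\rfloor$ we have $n-Nx^*\to a-\varphi$. Hence $g_n\to1-(a-\varphi)_+/a=\min\{1,\varphi/a\}$, whereas $g_{n+1}$ has a negative limit. So $k=n$ for large $N$, and Theorem \ref{approx} applies with this rent.

Since $x^*$ is not an integer, $Nx^*+a$ does not tend to $0$ modulo $1$, so some $\varphi\in(0,1)$ occurs. If $x^*$ is irrational, every $\varphi$ occurs. For $T>T_0(x_0)$, different rents give different limits, because $W=\tau+\rho(T-\tau)$ and $\tau<T$ is determined by $X$.
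\end{proof}

Finally, for linear detection the mean field solution cannot be recovered by passing to other exact equilibria. Let the switching rates and the investment be arbitrary predictable functions of the history of all $N$ crime levels. As in the original model, the inspectees do not observe the investment. We assume neither symmetry nor subgame perfection.

\begin{theorem}\label{all}
Assume linear detection, $Nx^*\notin\mathbb Z$ and $X^N(0)<x^*$. In every Nash equilibrium, almost surely $X^N(t)<x^*$ for all $t$ and the inspector's total investment is zero. Every initial violator receives the payoff $T$.
\end{theorem}

The proof is given in Appendix \ref{appB}.

\begin{remark}
For linear detection, $x_0<x^*$ and $T>T_0=T_0(x_0)$, the mean field inspector invests $(T-T_0)/(1+\sigma)$ in total and an initial violator receives $T_0$. Both errors grow linearly in $T$. Yet the mean field solution still gives an $\epsilon$-equilibrium. If all players use their mean field controls as functions of time, the inspectees are independent and play optimally. The inspector can gain at most a constant times $\int_0^T\E|X^N-X|\,dt=O(N^{-1/2}+|X^N(0)-x_0|)$. So the $\epsilon$-equilibrium property survives in a game where no sequence of exact equilibria as in Theorem \ref{all} has the predicted investment or payoffs.
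\end{remark}

\section{Approximation analysis}

In this section $N$ runs through an infinite set of integers. For each $N$, the system \eqref{nash} has arbitrary coefficients $1\ge g_0\ge\dots\ge g_N\ge-\sigma$, and $k=\max\{n:g_n>0\}$. The function $g$ is as in Section 2.

\begin{theorem}\label{approx}
Suppose that

(a) $g_{\lfloor Nx\rfloor}\to g(x)$ at the continuity points of $g$ in $(0,1)$, $k/N\to x^*$ and $g_k\to\rho$;

(b) $N\min\{g_{n+1}:n<k,\ g_n\ge\delta\}\to\infty$ for every $\delta>0$, where $\min\emptyset=\infty$.

\noindent
Let $X^N(0)\to x_0\in(0,1)$. If $\rho>0$ and $x_0<x^*$, the equilibria converge to the race with rent $\rho$. If $\rho=0$ or $x_0>x^*$, they converge to the mean field solution.
\end{theorem}

We will show that for large $N$ the number of violators only moves towards $k$. We therefore start from the two systems into which \eqref{nash} would then split. For $0\le n<k$, let
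\begin{equation}\label{low}
\begin{aligned}
u_n'&=q(z_n)\big[\eta(z_n)+(N-n-1)(u_{n+1}-u_n)\big], & u_k&=0,\\
w_n'&=g_n-(N-n)q(z_n)D_n, & w_k&=g_ks,
\end{aligned}
\end{equation}
where $z_n=w_{n+1}-u_n$ and $D_n=w_n-w_{n+1}$. For $k<n\le N$, let
\begin{equation}\label{up}
y_n'=-g_n-q(y_n)\big[\eta(y_n)+(n-1)(y_n-y_{n-1})\big],\qquad y_k=-g_ks .
\end{equation}
All initial values are zero. From now on $u_n,w_n$ denote the solution of \eqref{low}; we identify it with the equilibrium in Step 4.

The value $w_n$ is the expected integral of the gain along a birth process that has rate at most $NQ$ and stops at $k$. Downward induction on $n$ gives
\[
0\le w_{n+1}\le w_n\le s,\qquad 0\le u_n\le s^3/12 .
\]
Since $q(z_n)\le w_{n+1}/2$, we have $w_n'\ge g_n-Nw_n^2/8$. Hence
\begin{equation}\label{wlow}
w_n(s)\ge\min\big\{g_ns/2,\ 2\sqrt{g_n/N}\big\},\qquad n\le k .
\end{equation}
For $n>k$ we have $y_n\ge0$, because $y_n'=-g_n\ge0$ whenever $y_n\le0$.

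The main difficulty is to exclude that the population stalls before it reaches $k$. The first lemma does this near $k$, with no regularity of the coefficients.

\begin{lemma}\label{Lstall}
Let $\theta=\min\{1/4,Q/T\}$. If $0<k-n\le\theta(N-k)/4$, then $z_n\ge w_{n+1}/2$ on $[0,T]$.
\end{lemma}

\begin{proof}
Put $e=2/(\theta(N-k))$ and $\beta=e(k-n)\le1/2$. We show by downward induction on $n$ that $\Phi=\beta w_{n+1}-u_n\ge0$. Since $\Phi(0)=0<\Phi'(0)$, it suffices to prove that $\Phi'>0$ at a first positive zero of $\Phi$.

At such a zero write $w=w_{n+1}>0$ and $v=w_{n+2}$, with $v=w$ if $n=k-1$. Put
\[
D=w-v,\qquad A=u_n-u_{n+1},\qquad z=z_n=(1-\beta)w,\qquad y=v-u_{n+1}=z+A-D .
\]
The induction hypothesis is $u_{n+1}\le(\beta-e)v$, and it gives $\beta D+ev\le A\le\beta w$. With $M=N-n-1\ge N-k$,
\[
\Phi'=\beta g_{n+1}-\beta Mq(y)D-h(z)+Mq(z)A>q(z)(MR-w),\qquad R:=A-\beta D\,\frac{q(y)}{q(z)} .
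\]
As $Me\theta\ge2$, it remains to show that $R\ge e\theta w/2$.

If $v\le\theta w$, then $q(y)\le\theta w/2$, while $q(z)\ge\min\{Q,w/4\}\ge\theta w$. So $R\ge\beta D/2+ev\ge ew/2$.

If $v>\theta w$ and $y\le z$, then $R\ge A-\beta D\ge e\theta w$.

If $v>\theta w$ and $y>z$, then $D<A\le\beta w$, so $\beta D/z\le\beta^2/(1-\beta)\le1/2$. Using $q(y)/q(z)\le y/z=1+(A-D)/z$, we get
\[
R\ge A-\beta D-\tfrac12(A-D)\ge\tfrac12(A-\beta D)\ge e\theta w/2 .\qedhere
\]
\end{proof}

Next we build approximate solutions by smoothing races in time. Fix $\delta\in(0,1)$ and put $\lambda=N^{-1/2}$. Consider data with $b=K/N$ bounded away from $1$, where $K$ is an integer, and with $f\ge\delta$ equal to a constant $f_n$ on each interval $[n/N,(n+1)/N)$, $n<K$. For $n\le K$ define
\[
\bar u_n(s)=\frac1\lambda\int_0^\lambda U(s+\delta+v,n/N)\,dv,\qquad
\bar w_n(s)=\frac1\lambda\int_0^\lambda W(s+\delta+v,n/N)\,dv .
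\]
Put $\bar z_n=\bar w_{n+1}-\bar u_n$ and $\bar D_n=\bar w_n-\bar w_{n+1}$. Below, the constants in $O(\cdot)$ may depend on $\delta$, but not on $N$, $n$, $f$ or $s\in[0,T]$.

\begin{lemma}\label{Lcons}
There is $c_\delta>0$ such that, for large $N$ and $n<K$,
\begin{gather*}
0\le\bar u_n'\le\bar w_n'\le f_n,\qquad 0\le\bar D_n=O(1/N),\qquad \bar u_{n+1}-\bar u_n=O(1/N),\\
\bar z_n=\cZ(s+\delta,n/N)+O(\lambda)\ge c_\delta,\\
\bar u_n'=q(\bar z_n)\big[\eta(\bar z_n)+(N-n-1)(\bar u_{n+1}-\bar u_n)\big]+O(\lambda),\\
\bar w_n'=f_n-(N-n)q(\bar z_n)\bar D_n+O(\lambda).
\end{gather*}
\end{lemma}

\begin{proof}
The inequalities in the first line follow from Lemma \ref{Lrace}. We have $\cZ(s,x)\ge\delta s-B^2s^3/12$, and $\cZ$ is nondecreasing in $s$. So $\cZ\ge2c_\delta$ for $s\ge\delta/2$, with a suitable $c_\delta>0$.

Let $s'\in[s+\delta,s+\delta+\lambda]$. By uniqueness, the remainder of a race is a race. Hence the race from $n/N$ with horizon $s'$ has speed bounded below, and it reaches $(n+1)/N$ at a time $t'=O(1/N)$. Since $Z$ is Lipschitz along it,
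\begin{align*}
1&=t'\big[(N-n)\,q(\cZ(s',\tfrac nN))+O(1)\big],\\
W(s',\tfrac nN)&=f_nt'+W(s'-t',\tfrac{n+1}N),\\
U(s',\tfrac nN)&=h(\cZ(s',\tfrac nN))\,t'+U(s'-t',\tfrac{n+1}N)+O(N^{-2}).
\end{align*}
Thus $U(s',\cdot)$ and $W(s',\cdot)$ change by $O(1/N)$ between neighbouring lattice points. This proves the two bounds $O(1/N)$. It also gives $\bar z_n(s)=\cZ(s',n/N)+O(\lambda)$ and $\bar w_{n+1}'-\bar w_n'=O(1/(N\lambda))=O(\lambda)$.

Consequently $t'=\bar t+O(\lambda/N)$, where $\bar t=1/((N-n)q(\bar z_n(s)))$ does not depend on $s'$. Replace $t'$ by $\bar t$ and average over $s'$. As $\bar w_{n+1}'$ is Lipschitz with constant $O(1/\lambda)$,
\[
\bar w_n(s)=f_n\bar t+\bar w_{n+1}(s-\bar t)+O(\lambda/N)=f_n\bar t+\bar w_{n+1}(s)-\bar t\,\bar w_n'(s)+O(\lambda/N).
\]
Dividing by $\bar t$ gives the equation for $\bar w_n$. The equation for $\bar u_n$ follows in the same way, since replacing $N-n$ by $N-n-1$ costs $O(1/N)$.
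\end{proof}

\begin{proof}[Proof of Theorem \ref{approx}]
We use a first contact argument, as in the theory of monotone schemes of Barles and Souganidis (1991). The system \eqref{low} is not monotone in general, and the lower bounds on $z_n$ make up for this.

\emph{Step 1: states far from $k$.} Choose $c\in(0,x^*)$ such that, for large $N$, Lemma \ref{Lstall} covers $k-cN\le n<k$. Call the states $n<k-cN$ \emph{far}. Put $\gamma_0=g(x^*-c/4)/2>0$. By (a), for large $N$ we have $g_j\ge\gamma_0$ whenever $j\le k-cN/2+1$. Choose $s_1\in(0,c/(4Q)]$ with $B^2s_1^2\le3\gamma_0$.

In time $s\le s_1$, the birth process makes at most $cN/2$ jumps with probability at least $1/2$. For far $n$ this gives $w_{n+1}\ge\gamma_0s/2$, and so
\begin{equation}\label{early}
z_n(s)\ge\gamma_0s/4,\qquad s\le s_1 .
\end{equation}
Now take the data $b=k/N$ and $f(x)=g_{\lfloor Nx\rfloor}+\delta$. A race moves by at most $c/4$ in time $s_1$. So for far $n$ we have $\cZ(s_1,n/N)\ge\gamma_0s_1-B^2s_1^3/12\ge c_1:=\gamma_0s_1/2$. By monotonicity in $s$,
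\begin{equation}\label{late}
\bar z_n(s)\ge c_1-O(\lambda),\qquad s\ge s_1 .
\end{equation}
The constant $c_1$ does not depend on $\delta$.

\emph{Step 2: comparison below $k$.} Put $m(s)=(B+1)\delta(1+s)$, with $\delta$ so small that $m(T)\le c_1/4$. We claim that for large $N$
\begin{equation}\label{cmp}
|u_n-\bar u_n|<m,\qquad |w_n-\bar w_n|<m\qquad\text{on }[0,T],\quad n\le k .
\end{equation}
This holds at $s=0$, and it holds for $n=k$. At a first time of failure, one of the four differences $\pm(u_n-\bar u_n)$, $\pm(w_n-\bar w_n)$ equals $m$ for some $n<k$, and its derivative is at least $(B+1)\delta>3\delta$. We show in each case that the derivative is at most $\delta+O(\lambda)$. We drop the index $n$ from $z,\bar z,D,\bar D$.

Suppose that $u_n=\bar u_n+m$. Then $z\le\bar z$ and $u_{n+1}-u_n\le\bar u_{n+1}-\bar u_n$. As $\eta$ is increasing and $\bar u_n'\ge0$,
\[
u_n'\le\frac{q(z)}{q(\bar z)}\big(\bar u_n'+O(\lambda)\big)\le\bar u_n'+O(\lambda).
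\]
If $u_n=\bar u_n-m$, all these inequalities are reversed, since now $1\le q(z)/q(\bar z)=O(1)$.

For the other two cases we use the identity
\begin{equation}\label{id}
z(\bar z+\bar D-z)-\bar z\bar D=(\bar z-z)(z-\bar D).
\end{equation}
Suppose that $w_n=\bar w_n-m$. Then $0\le D\le\bar D$ and $D\le\bar z+\bar D-z$. We claim that $q(z)D\le q(\bar z)\bar D$. This is clear if $z\le\bar z$. If $z>\bar z$, then $z>\bar D$, so \eqref{id} gives $zD\le\bar z\bar D$, and we use $q(z)/z\le q(\bar z)/\bar z$. Hence $w_n'\ge\bar w_n'-\delta-O(\lambda)$.

Suppose that $w_n=\bar w_n+m$. If $g_n<\delta$, then $w_n'<\delta\le\bar w_n'+\delta$. So let $g_n\ge\delta$, and note that $s\ge w_n\ge\delta$. We claim that $z\ge\bar D$ for large $N$; recall that $\bar D=O(1/N)$.
\begin{itemize}
\item If $n$ is not far, then Lemma \ref{Lstall}, \eqref{wlow} and (b) show that $Nz\to\infty$ uniformly.
\item If $n$ is far and $s\le s_1$, then $z\ge\gamma_0\delta/4$ by \eqref{early}.
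\item If $n$ is far and $s>s_1$, then $z\ge\bar z-2m\ge c_1/2-O(\lambda)$ by \eqref{late}.
\end{itemize}
Now $D\ge\bar D$ and $D\ge\bar z+\bar D-z$. It follows that $q(z)D\ge q(\bar z)\bar D$. This is clear if $z\ge\bar z$, and otherwise it follows from \eqref{id} and $q(z)/z\ge q(\bar z)/\bar z$. Hence $w_n'\le\bar w_n'+O(\lambda)$.

This proves \eqref{cmp}. Together with Lemma \ref{Lstall}, \eqref{early} and \eqref{late}, it shows that $z_n\ge0$ on $[0,T]$ for all $n<k$.

\emph{Step 3: comparison above $k$.} Take the data $K=N-k-1$, $f_j=\delta-g_{N-j}$ for $j<K$, and $f(K/N)=\delta$. Put $\bar y_n=\bar w_{N-n}-\bar u_{N-n}$. For $n>k+1$, Lemma \ref{Lcons} gives $\bar y_n\ge c_\delta$ and
\[
q(\bar y_n)\big[\eta(\bar y_n)+(n-1)(\bar y_n-\bar y_{n-1})\big]=\delta-g_n-\bar y_n'+O(\lambda),\qquad \delta-g_n-\bar y_n'\ge0 .
\]
At the boundary, $y_{k+1}'\le\sigma-kq(y_{k+1})y_{k+1}$, so $y_{k+1}=O(\lambda)$ and $|y_{k+1}-\bar y_{k+1}|<m$. At a first contact $y_n=\bar y_n\pm m$, apply the argument used for $u_n$ to the product in \eqref{up}. It gives $\pm(y_n'-\bar y_n')\le\delta+O(\lambda)$, a contradiction. Hence $|y_n-\bar y_n|<m$ on $[0,T]$ for all $n>k$.

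\emph{Step 4: identification.} Extend the solution of \eqref{low} by $u_n=0$ and $w_n=-y_n$ for $n>k$. Then $z_n\ge0$ for $n<k$, and $z_n=-y_{n+1}\le0$ for $n\ge k$. With these signs, \eqref{nash} reduces to \eqref{low} and \eqref{up}. By uniqueness we have found the equilibrium. In it, the number of violators moves monotonically towards $k$ and stops there.

\emph{Step 5: the limit.} Let $\delta=\delta_N\to0$ so slowly that Steps 2 and 3 remain valid. Suppose first that $NX^N(0)\le k$. Let $U,W,\cZ$ now refer to the race with rent $\rho$, or to the mean field solution if $\rho=0$. By \eqref{cmp} and Lemma \ref{Lstab}(i),
\[
u_n(s_N)\to U(s,x),\qquad w_n(s_N)\to W(s,x)
\]
whenever $n\le k$, $n/N\to x>0$ and $s_N\to s$. In particular the payoffs converge.

Until it reaches $k/N$, the process $X^N$ has the drift $(1-X^N)q(z_{NX^N}(T-t))\in[0,Q]$. Its martingale part has variance at most $QT/N$. So the laws are tight. Every limit is carried by nondecreasing continuous curves $X\le x^*$ that start at $x_0$ and solve
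\[
\dot X=(1-X)\,q\big(\cZ(T-t,X)\big)\qquad\text{while }X<x^* .
\]
The second inequality in \eqref{space} passes to the limit, so the right-hand side is one-sided Lipschitz in $X$. Hence there is only one such curve. The race, or the mean field solution if $\rho=0$, is such a curve, because its remainders solve the same problem. This proves convergence in probability.

If $NX^N(0)>k$, the same argument applies to $1-X^N$, by Step 3 and Lemma \ref{Lstab}(ii). The limit is then the mean field solution. Splitting the sequence according to these two cases completes the proof.
\end{proof}

\appendix
\section{Proofs of the lemmas in Section 3}\label{appA}

\subsection{Uniqueness in Lemma \ref{Lmfg}}

We follow Lasry and Lions (2007). Put $H(x,z)=(1-x)h(z)+xh(-z)$ and
\[
\Delta_x(z,\bar z)=H(x,\bar z)-H(x,z)-H_z(x,z)(\bar z-z)\ge0 .
\]
For two solutions,
\[
\frac d{dt}\big[(X-\bar X)(Z-\bar Z)\big]=\Delta_X(Z,\bar Z)+\Delta_{\bar X}(\bar Z,Z)-(X-\bar X)(\gamma-\bar\gamma).
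\]
The three summands are nonnegative and the left side integrates to zero. So $\Delta_X(Z,\bar Z)=0$, which by convexity gives $H_z(X,Z)=H_z(X,\bar Z)$. Thus $X$ and $\bar X$ solve the same linear equation, and $X=\bar X$.

Clearly $\gamma=\bar\gamma$ when $X$ is at a continuity point of $g$. The discontinuities are countable, so $\dot X=0$ at almost all other times. As $0<X<1$, this forces $Z=\bar Z=0$ at those times, and hence $\gamma=\bar\gamma=0$ at almost all of them. Therefore $\gamma=\bar\gamma$ and $Z=\bar Z$.

\subsection{Proof of Lemma \ref{Lrace}}

In a race, $Z>0$ on $[0,\tau)$, since otherwise $\dot Z\le h(Z)-\rho$ would give $Z(\tau)<0$. So $X$ is strictly increasing on $[0,\tau]$. The bound $Z(t)\le B(s-t)$ follows from $\dot Z\ge-B$. If $x=b$, then $\tau=0$, $U=0$ and $W=\rho s$.

Let $x<b$ and $G(y)=\int_x^yf$. The energy $E=(1-X)h(Z)+G(X)$ is constant on $[0,\tau]$. For $E\ge0$ put
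\[
y_E=\max\{y\in[x,b]:G(y)\le E\},\quad \zeta(y,E)=h^{-1}\Big(\frac{(E-G(y))_+}{1-y}\Big),\quad p(y,E)=\frac1{(1-y)q(\zeta(y,E))}.
\]
A race with energy $E$ has $Z=\zeta(X,E)$ on $[0,\tau]$ and $X(\tau)=y_E$. Hence
\[
\tau=\int_x^{y_E}p(y,E)\,dy,\qquad s=S(E):=\tau+\zeta(b,E)/\rho .
\]
Conversely, these formulas define exactly one race for each $E\ge0$. Since $E-G(y)\ge\rho(y_E-y)$, we have $p\le C(1+(y_E-y)^{-1/2})$ on $[x,y_E)$. So $S$ is finite and continuous, with $S(0)=0$ and $S(E)\to\infty$ as $E\to\infty$.

The payoff $U=\int_x^{y_E}\eta(\zeta(y,E))(1-y)^{-1}dy$ is nondecreasing in $E$, and $Z(0)=\zeta(x,E)$ is strictly increasing. So $W=U+Z(0)$ is strictly increasing in $E$.

Let $E<E'$ and $c=f(y_E)\in[\rho,f(x)]$. For any energy $e$,
\[
W(e)-cS(e)=\int_x^{y_e}(f(y)-c)\,p(y,e)\,dy+(\rho-c)\,\zeta(b,e)/\rho .
\]
The last term vanishes for $e=E$, because $\zeta(b,E)=0$ or $c=\rho$. It is nonpositive for $e=E'$. On $(x,y_E)$ we have $f\ge c$ and $p(y,E')\le p(y,E)$, and beyond $y_E$ we have $f\le c$. Therefore
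\[
0<W(E')-W(E)\le c\,\big(S(E')-S(E)\big).
\]
Thus $S$ is an increasing bijection of $[0,\infty)$, and the assertions about $s$ follow.

Finally let $x<x'$. If the race from $x$ first reaches $x'$ at time $t'$, then
\[
W(s,x)\ge f(x')t'+W(s-t',x')\ge W(s,x'),\qquad U(s,x)\le\frac{Bs}{1-b}(x'-x)+U(s,x').
\]
If it does not reach $x'$, then $W(s,x)\ge f(x')s\ge W(s,x')$ and $U(s,x)\le Bs(x'-x)/(1-b)$. Both cases give \eqref{space}.

\subsection{Proof of Lemma \ref{Lstab} and existence in Lemma \ref{Lmfg}}

(i) The curves are uniformly Lipschitz. Along a subsequence they converge uniformly to some $(X,Z)$ with $Z\ge0$, while $\tau_j\to\tau$ and $f_j(X_j)\to\gamma$ weakly. By monotonicity, $g(X+)\le\gamma\le g(X)$ where $X<x^*$, and $\rho\le\gamma\le g(x^*)$ where $X=x^*$. The limit satisfies \eqref{race} with $b=x^*$ and with $\gamma$ in place of $f(X)$. After $\tau$ we have $\gamma=\rho$.

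If $\rho>0$, then $\gamma\ge\rho$, so $X$ is strictly increasing on $[0,\tau]$ as before. Hence $\gamma=g(X)$ almost everywhere there, and the limit is the race with rent $\rho$. If $\rho=0$, then $Z=\gamma=0$ after $\tau$. Since $g(x^*+)\le0$, the limit solves \eqref{mfg}. In both cases the payoffs pass to the limit, and uniqueness gives convergence of the whole sequence.

(ii) The same argument shows that $(1-X,-Z,-\gamma)$ solves \eqref{mfg}. Where $1-X=x^*$, we use $g(x^*+)\le-\gamma\le0\le g(x^*)$.

For existence in Lemma \ref{Lmfg} with $x\le x^*$, apply (i) to $f_j=g+1/j$ on $[0,x^*)$ with $f_j(x^*)=1/j$. For $x>x^*$, apply (ii) in the same way.

\subsection{Proof of Lemma \ref{Lcomp}}

In the notation above, $T_0(x)=S(G(x^*))<\infty$. If $T\le T_0(x)$, then $E\le G(x^*)$ and $\tau=T$, so the race solves \eqref{mfg}.

Let $T>T_0(x)$. The race with horizon $T_0(x)$, continued by $X=x^*$ and $Z=\gamma=0$, solves \eqref{mfg}. The race with horizon $T$ has $E>G(x^*)$, so its payoff $W$ is strictly larger. Moreover $p(y,E)\le p(y,G(x^*))$, with strict inequality near $x^*$, so $\tau<T_0(x)$. The bound $W\ge\rho T$ follows from $f\ge\rho$.

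\section{Proof of Theorem \ref{all}}\label{appB}

Let $\xi=NX^N$ and $k=\lfloor Nx^*\rfloor$, and fix a Nash equilibrium. Statements about histories are meant almost surely under its law. The investment does not affect this law, so the inspector maximises her running payoff at almost every time. As $Nx^*\notin\mathbb Z$, a violator gains $1$ when $\xi\le k$ and $-\sigma$ when $\xi>k$.

A profile defines continuation payoffs after every history. Let $\zeta^i(t)$ be the jump that the continuation payoff of inspectee $i$ would make if she switched at time $t$. If she replaces her rate $a^i$ by $\tilde a$, Dynkin's formula shows that she gains
\[
\tilde\E\int_0^T\big[(\tilde a\zeta^i-\tilde a^2)-(a^i\zeta^i-(a^i)^2)\big]dt,
\]
where $\tilde\E$ refers to the new law. For $\tilde a=q(\zeta^i)$ the integrand is at least $(\tilde a-a^i)^2$. If $a^i$ is a best response, the two rates therefore agree almost everywhere under the new law. The two laws then coincide, and
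\begin{equation}\label{foc}
a^i=q(\zeta^i)\quad\text{almost surely, for almost every }t .
\end{equation}

Call $t_1$ \emph{good} if, almost surely, no complier switches during $(t_1,T]$ from a state with $\xi\ge k$. The time $T$ is good, and so is the infimum $t_1$ of all good times.

\emph{Step 1: at most $k$ violators after $t_1$.} If $t\ge t_1$ and $\xi(t)\le k$, then $\xi$ stays at most $k$. This remains true if one violator sets her rate to zero, because the new law is absolutely continuous with respect to the old one. She then collects $T-t$, which is the largest possible payoff and requires a zero rate. So in equilibrium she receives $T-t$ and never switches. It follows that, after $t_1$, a count of at least $k$ stays at least $k$, and compliers then remain compliers and receive $0$.

\emph{Step 2: more than $k$ violators after $t_1$.} Let $y_n$ solve \eqref{up} with $g_k=1$ and $g_n=-\sigma$ for $n>k$. Then $y_n(s)>0$ for $n>k$ and $s>0$. We show by induction on $n\ge k$ that, if $t\ge t_1$ and $\xi(t)=n$, every violator has the continuation payoff $-y_n(T-t)$. The case $n=k$ is Step 1.

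For $n>k$, continue the given history without any switch. This has positive conditional probability. Let $-Y^i$ be the continuation payoffs of the $n$ violators along it, as functions of the remaining time. Change the strategy of violator $i$ so that she never switches again after leaving a state with $\xi>k$ later than $t_1$. By Step 1 the law is unchanged, so this is still a best response, and now $\zeta^i=Y^i$. By \eqref{foc} her rate is $q(Y^i)$. With the induction hypothesis we obtain
\[
(Y^i)'=\sigma-h(Y^i)-\sum_{j\ne i}q(Y^j)\,(Y^i-y_{n-1}),\qquad Y^i(0)=0 .
\]
This system is locally Lipschitz, and it is solved by $Y^i=y_n$ for all $i$. This completes the induction.

\emph{Step 3: $t_1=0$.} Suppose that $t_1>0$, and let $0<\epsilon<t_1$. Consider a complier who switches at a time $t\in(t_1-\epsilon,t_1)$ and raises the count to $n>k$. With probability at least $e^{-NQ(t_1-t)}$ there is no further switch before $t_1$. In any case she receives at most $T-t$. By Step 2, her continuation payoff is at most
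\[
-e^{-NQ\epsilon}\big[\sigma(t_1-t)+y_n(T-t_1)\big]+NQ(t_1-t)(T-t).
\]
For small $\epsilon$ this is negative for all such $t$ and $n$, whether $t_1<T$ or $t_1=T$. Before the switch her continuation payoff was nonnegative, since she could have complied forever. So $\zeta^i<0$, and by \eqref{foc} such switches have probability zero. Then $t_1-\epsilon$ is good, a contradiction.

Hence $t_1=0$. Since $\xi(0)\le k$, the count never exceeds $k$ and the inspector invests nothing. By Step 1, every initial violator receives $T$. \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barles, G. and Souganidis, P. E. (1991). Convergence of approximation schemes for fully nonlinear second order equations. \emph{Asymptotic Anal.} 4.

Bayraktar, E. and Cohen, A. (2018). Analysis of a finite state many player game using its master equation. \emph{SIAM J. Control Optim.} 56.

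Bulow, J. and Klemperer, P. (1999). The generalized war of attrition. \emph{Amer. Econ. Rev.} 89.

Cardaliaguet, P. (2017). The convergence problem in mean field games with local coupling. \emph{Appl. Math. Optim.} 76.

Cardaliaguet, P., Delarue, F., Lasry, J.-M. and Lions, P.-L. (2019). \emph{The Master Equation and the Convergence Problem in Mean Field Games}. Princeton University Press.

Cecchin, A., Dai Pra, P., Fischer, M. and Pelino, G. (2019). On the convergence problem in mean field games: a two state model without uniqueness. \emph{SIAM J. Control Optim.} 57.

Cecchin, A. and Pelino, G. (2019). Convergence, fluctuations and large deviations for finite state mean field games via the master equation. \emph{Stochastic Process. Appl.} 129.

Doncel, J., Gast, N. and Gaujal, B. (2019). Discrete mean field games: existence of equilibria and convergence. \emph{J. Dyn. Games} 6.

Gomes, D. A., Mohr, J. and Souza, R. R. (2013). Continuous time finite state mean field games. \emph{Appl. Math. Optim.} 68.

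Graber, P. J. (2025). A ``trembling hand perfect'' equilibrium for a certain class of mean field games. arXiv:2506.11868.

Kolokoltsov, V. and Yang, W. (2015). Inspection games in a mean field setting. arXiv:1507.08339.

Lacker, D. (2020). On the convergence of closed-loop Nash equilibria to the mean field game limit. \emph{Ann. Appl. Probab.} 30.

Lasry, J.-M. and Lions, P.-L. (2007). Mean field games. \emph{Jpn. J. Math.} 2.

Nutz, M., San Martin, J. and Tan, X. (2020). Convergence to the mean field game limit: a case study. \emph{Ann. Appl. Probab.} 30.

Nutz, M. and Zhang, Y. (2019). A mean field competition. \emph{Math. Oper. Res.} 44.

Selten, R. and G\"uth, W. (1982). Equilibrium point selection in a class of market entry games. In \emph{Games, Economic Dynamics, and Time Series Analysis}. Physica.
\par}

\end{document}
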